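# Convex Clustering with Tree Affinities Can Visit Exponentially Many Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For data $x_1,\dots,x_n$ and affinities $w_{ij}\ge 0$, the minimizer of
$$\frac12\sum_i\|x_i-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\|$$
defines a partition of the data for each $\gamma>0$. Chi and Steinerberger showed that these partitions recover a given tree if the affinities decay along the tree with a ratio $\varepsilon$ that is small enough for the data. We prove that without this dependence on the data, the conclusion fails exponentially badly. A hierarchy contains at most $n$ partitions, but for the balanced binary tree and every small $\varepsilon$ there is an open set of planar data whose path visits $2^{n/2-1}$. Exponential growth also occurs for every fixed $\varepsilon\in(0,1)$, for Gaussian kernel affinities, and for the unweighted group fused lasso. On the line, tree affinities allow only $n^{O(\log n)}$ partitions.

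## 1 Introduction

Convex clustering [16, 19, 23] attaches a centroid $u_i$ to each data point $x_i\in\mathbb R^p$ by minimizing
$$E_\gamma(u)=\frac12\sum_{i=1}^n\|x_i-u_i\|^2+\gamma\sum_{i<j}w_{ij}\|u_i-u_j\|, \tag{1.1}$$
where the norms are Euclidean. The minimizer is unique and is characterized by
$$x_i-u_i=\gamma\sum_{j\ne i}w_{ij}\zeta_{ij}, \tag{1.2}$$
for multipliers $\zeta_{ij}=-\zeta_{ji}$ of norm at most one, with $\zeta_{ij}=(u_i-u_j)/\|u_i-u_j\|$ whenever $u_i\neq u_j$. Points with equal centroids form a cluster. We write $N(x,w)$ for the number of distinct partitions of $[n]=\{1,\dots,n\}$ obtained as $\gamma$ ranges over $(0,\infty)$. If clusters only merge as $\gamma$ grows, then the path is a hierarchy and $N(x,w)\le n$.

### 1.1 How Far from a Tree?

For unit affinities the path is always a hierarchy, as was proved by Chiquet, Gutierrez and Rigaill [6]; see also [7, 18]. For other affinities, Hocking et al. [16] observed that a cluster can split.

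Chi and Steinerberger [5] introduced affinities that decay by a factor $\varepsilon$ per level of a prescribed tree. Their theorem says that the path recovers this tree when $\varepsilon$ is below a threshold $\varepsilon_0$ that depends on the data. Their Remark 3 allows centroids to meet between the prescribed fusions and describes this as non-generic. They also argue that Gaussian kernel affinities succeed because they separate scales in a similar way. Jiang and Vavasis [17] record the conjecture, which they attribute to [16], that Gaussian affinities always give a hierarchy.

In practice one chooses $\varepsilon$ without knowing $\varepsilon_0$. This raises two questions. Is there a value of $\varepsilon$ that gives a hierarchy for all data, or for almost all data? If not, do tree affinities at least keep the number of partitions polynomial in $n$?

### 1.2 Contributions

We answer both questions in the negative, already in the plane. We construct data with $m$ disjoint pairs of points, where $m$ is proportional to $n$, such that each of the $2^m$ subsets of these pairs is the set of fused pairs at some $\gamma$.

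Exponentially long regularization paths are known for the lasso [20] and for support vector machines [11]. Those examples use a specially built design whose dimension grows. For scalar data, (1.1) reduces to parametric minimum cuts [4, 15], for which superpolynomial examples go back to Carstensen [3]. There one is free to design the graph and its capacities. Here the affinities are prescribed, and only the positions of points in the plane can be chosen.

The closest complexity results that we know for (1.1) itself concern scalar data on a chain. The path has $O(n)$ pieces for unit weights [9], and $\Theta(n^2)$ pieces in the worst case for arbitrary weights [1]. We show that planar data on a chain give $2^{n/2-2}$ partitions even with unit weights.

One ingredient is classical. A line can pass through all $2^m$ complementary cones of a linear complementarity problem, as in the examples of Murty [21, 22] and Fathi [8], and our doubling step is in that tradition. Our contribution is to find this structure in the geometry of (1.1).

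### 1.3 Outline

Section 2 states the results for tree affinities. Section 3 reduces them to a property of a matrix and gives a geometric criterion for that property. Section 4 contains the proofs. Section 5 treats the group fused lasso and Gaussian affinities, and Section 6 discusses limitations. The upper bound on the line is proved in the Appendix.

## 2 Setup and Overview of Main Results

### 2.1 Tree Affinities

A *partition tree* of height $L$ is a sequence $\mathcal P_0,\dots,\mathcal P_L$ of successively coarser partitions of $[n]$, starting with the singletons and ending with $\{[n]\}$. The members of $\mathcal P_l$ are the *folders* of level $l$. For $\varepsilon\in(0,1)$, the *tree affinities* of [5] are
$$w_{ij}=\varepsilon^{\,l(i,j)-1},$$
where $l(i,j)$ is the first level at which $i$ and $j$ share a folder.

### 2.2 Main Results

**Theorem 1.** *Suppose that a partition tree on $[n]$ has $m+1\ge2$ folders of level one that are not singletons. There is $\varepsilon_1>0$ such that, for every $\varepsilon\in(0,\varepsilon_1)$, its tree affinities satisfy $N(x,w)\ge2^m$ on a nonempty open set of data $x\in(\mathbb R^2)^n$.*

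For the balanced binary tree, $m=n/2-1$. The number $\varepsilon_1$ depends on the tree. The next theorem keeps $\varepsilon$ fixed while $n$ grows.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Put $r=2$ if $\varepsilon\le1/4$, and $r=\lceil3/(1-\varepsilon)\rceil$ otherwise. For every $m\ge1$, the affinities of the tree of height two with $m+1$ level-one folders of size $r$ satisfy*
$$N(x,w)\ge2^m=2^{\,n/r-1}$$
*on a nonempty open set of data $x\in(\mathbb R^2)^n$.*

Two dimensions are needed.

**Theorem 3.** *For every partition tree, every $\varepsilon\in(0,1)$ and all $x_1,\dots,x_n\in\mathbb R$, we have $N(x,w)\le n^{O(\log n)}$, with an absolute implied constant.*

**Remarks.**

1. Height one, or $\varepsilon=1$, gives unit affinities and hence $N\le n$ by [6]. Thus the dimension, the height and the restriction $\varepsilon<1$ in Theorem 2 are all best possible. Since $N\le n^n$, the exponent is optimal up to a factor $O_\varepsilon(\log n)$.
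2. Each of our $m$ pairs joins two different level-one folders, and it fuses while the points within those folders are still apart. The resulting clusters are therefore not folders of the tree. Visiting all $2^m$ patterns forces at least $(2^m-m-1)/2$ splits.
3. Our data depend on $\varepsilon$, whereas [5] fixes the data first. Theorem 1 shows that the two quantifiers cannot be exchanged, even after discarding a null set of data.

## 3 A Geometric Lemma

We choose the centroids first and the data afterwards. A *base configuration* is a point $u^*\in(\mathbb R^2)^n$ in which $m$ disjoint pairs $\{a_k,b_k\}$ coincide and there are no other coincidences. We call these pairs *gates* and write $\omega_k=w_{a_kb_k}$.

Let $H(u)$ be the sum of $w_{ij}\|u_i-u_j\|$ over the pairs that are not gates. It is smooth near $u^*$. Put $g=\nabla H(u^*)$ and $A=\mathrm{Id}+\nabla^2H(u^*)$. Then
$$\langle Av,v\rangle=\sum_i\|v_i\|^2+\sum_{\{i,j\}\text{ not a gate}}\frac{w_{ij}}{\|u_i^*-u_j^*\|}\,\langle d_{ij}^\perp,v_i-v_j\rangle^2, \tag{3.1}$$
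where $d_{ij}$ is the unit vector along $u_i^*-u_j^*$ and $\perp$ denotes counterclockwise rotation by $90^\circ$.

Let $V=\{v: v_{a_k}=v_{b_k}\text{ for all }k\}$. For $y\in\mathbb R^2$, let $D_ky\in(\mathbb R^2)^n$ have entry $y$ at $b_k$, entry $-y$ at $a_k$, and zeros elsewhere. These vectors span the orthogonal complement of $V$. Since $A$ is positive definite, there are unique $v^0\in V$ and $P_1,\dots,P_m\in\mathbb R^2$ with
$$g+Av^0+\sum_kD_kP_k=0. \tag{3.2}$$
One can think of $v^0$ as the velocity of the centroids when all gates are held shut, and of $P_k$ as the rate at which tension builds in gate $k$.

Now let $e=(e_1,\dots,e_m)$ be unit vectors, the directions in which the gates will open. For $s\in\mathbb R^m$, let $v(s)$ minimize $\langle Av,v\rangle$ over $V+\sum_ks_kD_ke_k$. It is the unique point of that set for which $Av$ is orthogonal to $V$. Define a symmetric positive definite matrix $M=M(e)$ by $\langle Ms,s\rangle=\langle Av(s),v(s)\rangle$. Equivalently,
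$$(Ms)_k=\langle Av(s),D_ke_k\rangle. \tag{3.3}$$

**Definition.** Let $M$ be any $m\times m$ matrix with nonzero principal minors, and let $\nu\in\mathbb R^m$. The pair $(M,\nu)$ is *complete* if there is $q\in\mathbb R^m$ with the following property. For every $I\subseteq[m]$ there are $t_I\in\mathbb R$ and $s=s^I\in\mathbb R^m$ such that
$$\begin{aligned}s_k&>0,& (Ms-q-t_I\nu)_k&=0&&(k\in I),\\ s_k&=0,& (Ms-q-t_I\nu)_k&>0&&(k\notin I).\end{aligned}\tag{3.4}$$
The matrix $M$ is *complete* if $(M,\nu)$ is complete for some $\nu$.

For fixed $q$ and $t_I$, the equalities in (3.4) determine $s$ as a continuous function of $(M,\nu)$. Hence completeness is an open condition, for pairs and for matrices. It is also preserved by $(M,\nu)\mapsto(\Delta M\Delta^{-1},\Delta\nu)$ for positive diagonal $\Delta$.

The first lemma transfers completeness to the solution path.

**Lemma 1.** *Suppose that $M(e)$ is complete and that $\|P_k\|>\langle P_k,e_k\rangle=\omega_k>0$ for all $k$. Then there are data $x$, arbitrarily close to*
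$$x^*=u^*+g+\sum_k\omega_kD_ke_k,$$
*and numbers $\gamma_I>0$ for $I\subseteq[m]$, such that the partition at $\gamma_I$ consists of the gates $k\notin I$ and singletons. This remains true, with the same $\gamma_I$, for all data and affinities close enough to $(x,w)$.*

Call a base configuration a *chain* if its distinct locations are $z_0,\dots,z_J$, the locations $z_0$ and $z_J$ carry single points, and $H$ consists of $J$ *links* of affinity one. Link $j$ joins a point at $z_j$ to a point at $z_{j+1}$. At gate $k$, the incoming link ends at $a_k$ and the outgoing link starts at $b_k$. Gates are numbered along the chain. Write $z_{j+1}-z_j=R_jd_j$ with $R_j>0$ and $\|d_j\|=1$.

**Lemma 2 (Geometric Lemma).** *Consider a chain with $\langle d_{j-1},d_j\rangle\ne0$ for all $0<j<J$. Suppose that every gate $k$, located at $z_j$, satisfies*
$$\frac{\langle d_{j-1}^\perp,e_k\rangle\,\langle d_j^\perp,e_k\rangle}{\langle d_{j-1},d_j\rangle}>1. \tag{3.5}$$
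*Then $M(e)$ is complete.*

Condition (3.5) involves only three directions at each gate and no lengths. A periodic zigzag can therefore satisfy it.

## 4 Proofs

### 4.1 Geometric Lemma

For $m=1$, any $M>0$ and $\nu\neq0$ form a complete pair: take $q=0$ and $t_I=\pm1$. Larger complete pairs come from a doubling step.

**Lemma 3.** *Let $(M,\nu)$ be complete, let $\tau\neq0$, and let*
$$M'=\begin{pmatrix}a&\rho^{T}\\ \mu\nu&M\end{pmatrix},\qquad \nu'=\begin{pmatrix}\nu_0\\ \tau\nu\end{pmatrix},$$
*where $a,\mu,\nu_0\in\mathbb R$ and $\rho\in\mathbb R^m$. If $M'$ has nonzero principal minors and $\mu\nu_0/\tau>a$, then $(M',\nu')$ is complete.*

*Proof.* Take $q,t_I,s^I$ from (3.4). Choose $q_0$ so negative that
$$C_I=\langle\rho,s^I\rangle-\nu_0t_I/\tau-q_0>0\quad\text{for all }I.$$
Put $q'=(q_0,q)$, $s'=(s_0,s^I)$ and $t=(t_I+\mu s_0)/\tau$. The last $m$ entries of $M's'-q'-t\nu'$ equal $Ms^I-q-t_I\nu$, whatever $s_0$ is. The first entry is $C_I-(\mu\nu_0/\tau-a)s_0$. The choice $s_0=0$ realizes the set $I$, and the choice $s_0=C_I/(\mu\nu_0/\tau-a)>0$ realizes $I\cup\{0\}$. ∎

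*Proof of Lemma 2.* Let $n_j\in\{1,2\}$ be the number of points at $z_j$. For gate $k$ at $z_j$, put $\alpha_k=\langle d_{j-1}^\perp,e_k\rangle$ and $\beta_k=\langle d_j^\perp,e_k\rangle$. Write $v=c+\sum_k s_kD_ke_k$, where $c\in V$ has the value $c_j$ at $z_j$. Then (3.1) becomes
$$2\|s\|^2+\sum_{j=0}^Jn_j\|c_j\|^2+\sum_{j=0}^{J-1}R_j^{-1}(Bc-Gs)_j^2.$$
Here $(Bc)_j=\langle d_j^\perp,c_{j+1}-c_j\rangle$. The column of $G$ for gate $k$ at $z_j$ has $\alpha_k$ in row $j-1$, $\beta_k$ in row $j$, and zeros elsewhere. Minimizing over $c$ with the Woodbury identity gives
$$M=2\,\mathrm{Id}+G^TK^{-1}G,\qquad K=\operatorname{diag}(R_j)+B\operatorname{diag}(n_j^{-1})B^T.$$
The matrix $K$ is positive definite and tridiagonal, with
$$K_{j-1,j}=-\kappa_j,\qquad \kappa_j=\langle d_{j-1},d_j\rangle/n_j\neq0.$$

We recall the classical form of its inverse [10]. Let $\varphi\ne0$ solve every equation of $K\varphi=0$ except the last, and let $\psi\neq0$ solve every equation of $K\psi=0$ except the first. The recurrence shows that $\kappa_j(\varphi_j\psi_{j-1}-\varphi_{j-1}\psi_j)$ does not depend on $j$. It is nonzero, since otherwise $\varphi$ and $\psi$ would be proportional and would lie in the kernel of $K$. Normalize it to be $1$. Direct multiplication then gives $(K^{-1})_{ij}=\varphi_i\psi_j$ for $i\le j$.

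For gate $k$ at $z_j$, set
$$\mu_k=\alpha_k\varphi_{j-1}+\beta_k\varphi_j,\qquad \nu_k=\alpha_k\psi_{j-1}+\beta_k\psi_j.$$
Then $M_{lk}=\mu_k\nu_l$ for $l>k$. On the diagonal, (3.5) gives
$$\mu_k\nu_k-M_{kk}=\alpha_k\beta_k(\varphi_j\psi_{j-1}-\varphi_{j-1}\psi_j)-2=\frac{2\alpha_k\beta_k}{\langle d_{j-1},d_j\rangle}-2>0.$$
In particular $\nu_m\neq0$, so $(M_{mm},\nu_m)$ is complete. Adjoin the indices $m-1,\dots,1$ one at a time, using Lemma 3 with $\tau=1$. ∎

### 4.2 From the Matrix to the Path

*Proof of Lemma 1.* Let $(M(e),\nu)$ be complete. Since $P_k$ is not parallel to $e_k$, for small $\delta>0$ we can rotate each $e_k$ slightly so that
$$2(\langle P_k,e_k\rangle-\omega_k)=\delta\nu_k. \tag{4.1}$$
This changes $x^*$ arbitrarily little, and $(M(e),\nu)$ remains complete. From now on $e$, $M$ and $x^*$ refer to the rotated vectors. Take $q,t_I,s^I$ from (3.4).

Fix $I$, and let $e_k(\theta)$ be $e_k$ rotated by the angle $\theta$. For unknowns $c\in V$ and $\rho,\theta\in\mathbb R^m$, put
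$$u=u^*+c+\sum_{k\in I}\rho_kD_ke_k(\theta_k)$$
and consider the equation
$$\frac{u-x}{\gamma}+\nabla H(u)+\sum_k\Big(\omega_k-\frac{\rho_k}2\mathbf 1_{k\notin I}\Big)D_ke_k(\theta_k)=0. \tag{4.2}$$
A small solution with all $\rho_k>0$ satisfies (1.2). Indeed, the gates in $I$ are open and carry the correct unit multiplier, while the other gates are fused and carry a multiplier of norm less than one. No other points coincide, because $u$ is near $u^*$. It therefore suffices to find such a solution.

Equation (4.2) has $2n$ scalar equations and $2n$ unknowns. At $(x,\gamma)=(x^*,1)$ it is solved by $(c,\rho,\theta)=0$. Its differential in the unknowns is
$$\mathcal J(c,\rho,\theta)=A\Big(c+\sum_{k\in I}\rho_kD_ke_k\Big)-\frac12\sum_{k\notin I}\rho_kD_ke_k+\sum_k\omega_k\theta_kD_ke_k^\perp .$$
If this vanishes, pairing it with $v=c+\sum_{k\in I}\rho_kD_ke_k$ gives $\langle Av,v\rangle=0$. Hence $v=0$, and then all the unknowns vanish. So $\mathcal J$ is invertible, and the implicit function theorem solves (4.2) smoothly in $(x,\gamma,w)$.

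Now take
$$x=x^*+\frac\eta2\sum_kq_kD_ke_k,\qquad \frac1{\gamma_I}=1-\eta t,\qquad t=t_I/\delta.$$
Note that $x$ does not depend on $I$. Differentiate (4.2) at $\eta=0$. By (3.2), $u^*-x^*=Av^0+\sum_kD_k(P_k-\omega_ke_k)$, so
$$\mathcal J(\dot c,\dot\rho,\dot\theta)=\frac12\sum_kq_kD_ke_k+tAv^0+t\sum_kD_k(P_k-\omega_ke_k).$$
Put $s_k=\dot\rho_k\mathbf 1_{k\in I}$ and $v=\dot c-tv^0+\sum_ks_kD_ke_k$. The last display shows that $Av$ is orthogonal to $V$, so $v=v(s)$. Pairing the display with $D_ke_k$ and using (3.3) and (4.1) gives
$$(Ms-q-t_I\nu)_k=\dot\rho_k\mathbf 1_{k\notin I}.$$
Thus $s$ satisfies the equalities in (3.4), and so $s=s^I$. The inequalities in (3.4) now say that $\dot\rho_k>0$ for every $k$.

There are finitely many sets $I$, so one small $\eta>0$ makes every $\rho_k$ positive for all of them. These strict inequalities survive small changes of $x$ and $w$. ∎

### 4.3 Main Theorems

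**Outline.** Each level-one folder supplies one link of a zigzag, and consecutive links meet in a gate. For small $\varepsilon$, the remaining interactions are a perturbation and Lemma 2 applies. For fixed $\varepsilon$, we give the links very different lengths, so that the unwanted interactions translate the shorter part of the zigzag to leading order.

Both proofs use the following notation. Number the non-singleton level-one folders $0,\dots,m$, and choose two points $b_k,a_{k+1}$ in folder $k$. All other points are *spare*. The gates are $\{a_k,b_k\}$ for $1\le k\le m$. Let $h=(1,0)$ and
$$d_k=\Big(\frac{\sqrt3}2,\frac{(-1)^k}2\Big),\qquad \mathcal E=\{e:\ \|e_k\|=1,\ |\langle e_k,h\rangle|\le0.45\text{ for all }k\}.$$
The set $\mathcal E$ is compact, and for $e\in\mathcal E$,
$$\langle d_{k-1}^\perp,e_k\rangle\langle d_k^\perp,e_k\rangle=\frac34-\langle e_k,h\rangle^2>\frac12=\langle d_{k-1},d_k\rangle. \tag{4.3}$$

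We need two facts about $P_k$. First, if all affinities are at most $1$ and all distinct locations are at least $R\ge4n$ apart, then
$$\Big\|P_k-\frac{g_{a_k}-g_{b_k}}2\Big\|\le\frac{4n^2}R. \tag{4.4}$$
To see this, use the norm $|v|=\max_i\|v_i\|$. We have $|g|\le n$ and $|(A-\mathrm{Id})v|\le(2n/R)|v|$. Orthogonal projection onto $V$ averages within gates and does not increase this norm. Projecting (3.2) gives $|v^0|\le n+|v^0|/2$, so $|v^0|\le2n$. Subtracting the entries $a_k$ and $b_k$ of (3.2) gives (4.4).

Second, suppose that for some real numbers $\pi_k$,
$$\|P_k-\pi_kh\|\le|\pi_k|/100,\qquad 0<\omega_k\le0.4\,|\pi_k|. \tag{4.5}$$
Then $\|P_k\|>\omega_k$, so there is a unit vector $e_k$ with $\langle P_k,e_k\rangle=\omega_k$. It satisfies $|\langle e_k,h\rangle|\le0.41$. By Lemma 1, **it suffices to find a base configuration that satisfies (4.5) and has $M(e)$ complete for all $e\in\mathcal E$.**

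*Proof of Theorem 1.* Order the folders so that their sizes satisfy $r_0\le\dots\le r_m$. Let $R=1000n^2$, $z_0=0$ and $z_{k+1}=z_k+Rd_k$. Place $b_k$ at $z_k$ and $a_{k+1}$ at $z_{k+1}$. Place the spare points at $Sh,2Sh,3Sh,\dots$

As $S\to\infty$ and $\varepsilon\to0$, the matrix $A$ converges to the direct sum of the matrix of this chain and the identity on the spare points. By Lemma 2 and (4.3), the limiting $M(e)$ is complete for all $e\in\mathcal E$. By openness and compactness, the same holds for large $S$ and small $\varepsilon$.

In the same limit, $(g_{a_k}-g_{b_k})/2$ tends to $\pi_kh$, where
$$\pi_k=\frac{\sqrt3+r_k-r_{k-1}}2\ge\frac{\sqrt3}2.$$
The error in (4.4) is at most $0.004$, and $0<\omega_k\le\varepsilon$. So (4.5) holds for a fixed large $S$ and all small $\varepsilon>0$. ∎

*Proof of Theorem 2.* We place the gates at locations $z_m,z_{m-1},\dots,z_1$, in that order, with $z_k=z_{k+1}-R_kd_k$.

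Consider the configuration formed by gates $k,\dots,m$ alone, with their tree affinities. Let $Q_k$ be its form (3.1), let $v^k(s)$ be its minimizer, and let $M_k$ be its matrix. Define $\nu^k$ by
$$\langle\nu^k,s\rangle=\langle d_{k-1}^\perp,\,v^k(s)_{a_k}\rangle.$$
Translations lie in $V$ and are fixed by $A$. Since $Av^k(s)$ is orthogonal to $V$, this gives
$$\sum_iv^k(s)_i=0. \tag{4.6}$$

We claim that $(M_k,\nu^k)$ is complete for all $e\in\mathcal E$, provided that each length is large enough in terms of those chosen before it. For $k=m$ we have $M_m=2$ and $\nu^m=-\langle d_{m-1}^\perp,e_m\rangle$, which is nonzero by (4.3).

Assume the claim for $k+1$. Abbreviate
$$R=R_k,\quad f=d_k^\perp,\quad \alpha=\langle d_{k-1}^\perp,e_k\rangle,\quad \beta=\langle f,e_k\rangle,\quad \nu=\nu^{k+1}.$$
Write the entries at $a_k$ and $b_k$ as $c-s_0e_k$ and $c+s_0e_k$, and let $v$ collect the entries of the later gates. Every affinity between gate $k$ and a later gate is $\varepsilon$, except that $w_{b_ka_{k+1}}=1$. As $R\to\infty$, therefore,
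$$Q_k=2\|c\|^2+2s_0^2+Q_{k+1}(v)+R^{-1}W+o(R^{-1}),$$
where
$$W=(1-\varepsilon)\big(\langle f,v_{a_{k+1}}-c\rangle-\beta s_0\big)^2+2\varepsilon\sum_i\big(\langle f,v_i-c\rangle^2+\beta^2s_0^2\big).$$
Here and below, error terms refer to the coefficients of linear or quadratic forms, and they are uniform in $e\in\mathcal E$.

For given openings $(s_0,s)$, the minimizer has $c=O(R^{-1})$ and $v=v^{k+1}(s)+O(R^{-1})$. The minimum is thus
$$2s_0^2+\langle M_{k+1}s,s\rangle+R^{-1}W\big|_{c=0,\ v=v^{k+1}(s)}+o(R^{-1}).$$
Reading off the coefficients gives
$$M_k=\begin{pmatrix}2+o(1)&O(R^{-1})\\[2pt] -\frac{1-\varepsilon}R\beta\nu+o(R^{-1})&M_{k+1}+o(1)\end{pmatrix}.$$
In the stationarity equation for $c$, the sum over $i$ vanishes to leading order by (4.6). Hence
$$c=\frac{1-\varepsilon}{2R}\big(\langle\nu,s\rangle-\beta s_0\big)f+o(R^{-1}).$$
Since $\langle d_{k-1}^\perp,f\rangle=1/2$, we obtain
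$$\nu^k=\Big(-\alpha+o(1),\ \frac{1-\varepsilon}{4R}\nu+o(R^{-1})\Big).$$
With $\Delta=\operatorname{diag}\big(1,\frac R{1-\varepsilon},\dots,\frac R{1-\varepsilon}\big)$, it follows that
$$\Delta M_k\Delta^{-1}\to\begin{pmatrix}2&0\\-\beta\nu&M_{k+1}\end{pmatrix},\qquad \Delta\nu^k\to\begin{pmatrix}-\alpha\\ \nu/4\end{pmatrix}.$$
The limit matrix has positive principal minors, and $4\alpha\beta>2$ by (4.3). So the limit pair is complete by Lemma 3. As $e$ ranges over $\mathcal E$, these limits form a compact subset of the open set of complete pairs. This proves the claim.

Choose the lengths so that, in addition, all gates are at least $1000n^2/\varepsilon$ apart. Place $b_0$ at $z_1-Sd_0$ and $a_{m+1}$ at $z_m+Sd_m$. Place a spare point $i\in[n]$ of folder $k$ at $(-1)^kiSh$. As $S\to\infty$, $M(e)$ converges uniformly to $M_1$, so it is complete for all $e\in\mathcal E$ once $S$ is large.

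The common part $\varepsilon$ of the affinities cancels in $g_{a_k}-g_{b_k}$. Hence $(g_{a_k}-g_{b_k})/2\to\pi_kh$, where
$$\pi_k=(1-\varepsilon)\Big(\frac{\sqrt3}2+(-1)^k(r-2)\Big).$$
If $\varepsilon\le1/4$, then $0.4|\pi_k|\ge0.15\sqrt3>1/4$. Otherwise $|\pi_k|\ge(1-\varepsilon)(r-3)\ge3\varepsilon$. In both cases $\omega_k=\varepsilon\le0.4|\pi_k|$. The error in (4.4) is at most $0.004\varepsilon$, so (4.5) holds for large $S$. ∎

## 5 Extensions of the Main Theorems

### 5.1 Unit Affinities on a Chain

Take $w_{i,i+1}=1$ and all other affinities zero. Then (1.1) is total variation denoising of a vector-valued signal, also known as the unweighted group fused lasso [2]. For scalar signals, fused entries never separate [9].

**Theorem 4.** *For these affinities and $n=2m+4$ with $m\ge1$, we have $N(x,w)\ge2^{m}$ on a nonempty open set of signals $x\in(\mathbb R^2)^n$.*

*Proof.* Use a chain with $J=m+3$, gates at $z_2,\dots,z_{m+1}$, and single points at the other four locations. As before, $n_j$ is the number of points at $z_j$. Let $d_j=(3,4(-1)^j)/5$. For $X$ slightly larger than $1$, put
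$$Y=\frac{5-3X}4,\qquad Z=\frac{4X-3Y}5,\qquad T_j=(X,(-1)^jY)=d_j-(-1)^jZd_j^\perp\quad(0\le j<J),$$
and set $T_{-1}=T_J=0$. Choose the lengths
$$R_0=R_{J-1}=\frac{6Y}{5Z}-1,\qquad R_j=\frac{6Y}{5Z}\Big(\frac1{n_j}+\frac1{n_{j+1}}\Big)\quad(0<j<J-1).$$
They are positive, because $Y,Z\to1/2$ as $X\to1$.

Let $v^0\in V$ have the value $v_j^0=(T_j-T_{j-1})/n_j$ at $z_j$. The lengths were chosen so that $\langle d_j^\perp,v^0_{j+1}-v^0_j\rangle=-(-1)^jZR_j$. Thus link $j$ contributes $T_j$ to $g+(A-\mathrm{Id})v^0$ at its end and $-T_j$ at its start. It follows that (3.2) holds with
$$P_k=\tfrac12(T_{j-1}+T_j)=(X,0)$$
for gate $k$ at $z_j$.

Take $e_k=(X^{-1},\sqrt{1-X^{-2}})$, so that $\|P_k\|>\langle P_k,e_k\rangle=1=\omega_k$. We have $\langle d_{j-1},d_j\rangle=-7/25$, and the left side of (3.5) tends to $16/7$ as $X\to1$. Lemmas 2 and 1 finish the proof. ∎

These signals can be taken arbitrarily close to an explicit one. Put $z_2=0$ and let $X\to1$. Then $x^*$ tends to a sequence $y_1,\dots,y_n$ that begins with $(-1.8,\,0.48)$ and $(-1.08,\,3.04)$. It continues with the pairs
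$$(0.72\,l-0.4,\ \lambda_l),\quad(0.72\,l+0.4,\ \lambda_l),\qquad l=0,\dots,m-1, \tag{5.1}$$
where $\lambda_l=-0.8$ for even $l$ and $\lambda_l=1.76$ for odd $l$. Its right end is a reflected copy of its left end.

The polygonal curve $\Gamma$ through these points is simple. Its edges have lengths in $[0.8,4]$, nonadjacent edges are at least $0.6$ apart, and its angles are bounded below independently of $m$.

### 5.2 Gaussian Kernel Affinities

Gaussian affinities $w_{ij}=\exp(-\|x_i-x_j\|^2/\sigma)$ are determined by the data and the bandwidth $\sigma$. We use the separation of scales from [5] to make groups of points fuse early, after which the groups behave like the signal in Theorem 4.

**Theorem 5.** *There is an absolute constant $C$ such that, for every $m\ge1$, some set of $C(2m+4)$ distinct points in $\mathbb R^2$ has the following property. For every sufficiently small $\sigma>0$, its path with Gaussian affinities visits at least $2^m$ partitions.*

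*Proof.* Remove an open segment of length $\delta$ from the middle of each edge of $\Gamma$. Let $\Gamma_i$ be the remaining piece that contains $y_i$. By the properties of $\Gamma$, we can fix an absolute $\delta\in(0,1)$ such that:

- points of different pieces are more than $\delta$ apart, unless they are the two ends of a removed segment;
- each $y_i$ is more than $3\delta$ from every other piece.

Choose $C_1$ points on each $\Gamma_i$, including $y_i$ and the endpoints, with consecutive distances at most $\delta/2$. Here $C_1$ is an absolute constant. Put $C_2=\lceil16C_1/\delta\rceil$ and $C=C_1+C_2$.

Take $x$ and the numbers $\gamma_I$ from the proof of Theorem 4, with $\|x_i-y_i\|\le\delta/16$. Add $C_2$ further distinct points within $\delta/2$ of $y_i$, so that the resulting set $F_i$ of $C$ points has mean $x_i$. This is possible because the required mean of the added points is within $(C\delta/16+2C_1)/C_2\le\delta/4$ of $y_i$. Our data set is $\bigcup_iF_i$.

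For $i\ne j$, put
$$w'_{ij}=e^{\delta^2/\sigma}\sum_{a\in F_i,\ b\in F_j}e^{-\|a-b\|^2/\sigma}.$$
As $\sigma\to0$, this tends to $1$ if $|i-j|=1$ and to $0$ otherwise. Let $U$ solve (1.1) for $(x,w',\gamma_I)$, with multipliers $\zeta_{ij}$. By the last sentence of Lemma 1, for small $\sigma$ the $2^m$ choices of $I$ give distinct partitions.

It remains to show that, at $\gamma=Ce^{\delta^2/\sigma}\gamma_I$, the Gaussian problem is solved by giving every point of $F_i$ the centroid $U_i$. Assign the multiplier $\zeta_{ij}$ to every pair in $F_i\times F_j$. The part of (1.2) still to be balanced at $a\in F_i$ is
$$a-U_i-\gamma\sum_{j\neq i}\sum_{b\in F_j}e^{-\|a-b\|^2/\sigma}\zeta_{ij}.$$
These vectors stay bounded as $\sigma\to0$, and they sum to zero over $F_i$ by (1.2) for $U$. They are therefore the divergence of a bounded flow on a spanning tree of $F_i$, which we can choose with edges of length at most $\delta/2$.

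On each edge of this spanning tree, $\gamma w_{ab}\ge C\gamma_Ie^{3\delta^2/(4\sigma)}\to\infty$. Dividing the flow by $\gamma w_{ab}$ gives multipliers of norm at most one for small $\sigma$. With zero multipliers on the other pairs inside $F_i$, condition (1.2) holds. ∎

## 6 Discussion

Separation of scales in the affinities does not by itself control the solution path. For tree affinities, Gaussian affinities and unit affinities on a chain, any algorithm that lists every partition on the path needs exponential time in the worst case, even for planar data. A guarantee of tree recovery such as that of [5] has to involve the positions of the points.

The exponentially many changes in our examples occur in a short interval of $\gamma$, and we give no lower bound on the size of the open sets. The results therefore say nothing about typical data or approximate paths. We also leave open whether the true maximum of $N$ for tree affinities in the plane is $2^{O(n)}$, and whether the bound in Theorem 3 can be made polynomial.

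## Appendix: Proof of Theorem 3

We combine the level-set description of total variation problems [4, 15] with a divide-and-conquer count in the style of Gusfield [13]. For $B\subseteq[n]$ and $0\le k\le n$, let
$$f_\gamma(B)=\gamma\sum_{i\in B,\,j\notin B}w_{ij}-\sum_{i\in B}x_i,\qquad G_k(\gamma)=\min_{|B|=k}f_\gamma(B).$$

*Step 1: each $G_k$ has $n^{O(\log n)}$ affine pieces.* By telescoping, $w_{ij}=\sum_{F\ni i,j}c_F$ for suitable coefficients $c_F$ on the distinct folders. Hence
$$\sum_{i\in B,\,j\notin B}w_{ij}=\sum_Fc_F\,|B\cap F|\,\big(|F|-|B\cap F|\big).$$
Add folders with $c_F=0$ to make the tree binary, with $2n-1$ vertices. Label the edge above $F$ by $|B\cap F|$, and give the root a dangling edge with label $k$. Then $f_\gamma(B)$ is a sum of vertex costs, each affine in $\gamma$ and determined by the incident labels. The constraints are local too: leaves have label $0$ or $1$, and labels add at the other vertices.

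Consider a connected subtree with at most $\ell$ vertices, and fix the labels on all edges leaving it. If feasible, its minimal cost is a concave piecewise affine function of $\gamma$. Let $\Phi(\ell)$ be the largest possible number of pieces, so $\Phi(1)=1$.

Some vertex separates the subtree into at most three parts, each with at most $\ell/2$ vertices. Fixing the labels at that vertex, in at most $(n+1)^3$ ways, makes the parts independent. The number of pieces of concave piecewise affine functions is subadditive under both sums and minima. Therefore
$$\Phi(\ell)\le3(n+1)^3\,\Phi(\lfloor\ell/2\rfloor),$$
which gives $\Phi(2n-1)\le n^{O(\log n)}$.

*Step 2: counting partitions.* Summing (1.2) over $B$ gives $f_\gamma(B)\ge-\sum_{i\in B}u_i$, with equality when $B$ is a superlevel set of $u$. So the lower convex envelope of $k\mapsto G_k(\gamma)$ is minus the sum of the $k$ largest $u_i$. Its corners occur exactly at the sizes of the superlevel sets, and at a corner the superlevel set is the unique minimizer.

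Take an open interval on which all $G_k$ are affine. The family of minimizers for each $k$ is constant there, because an affine function that dominates $G_k$ and touches it at an interior point equals it. The corners can change only where one of the at most $(n+1)^3$ orientation determinants of the points $(k,G_k(\gamma))$ vanishes without vanishing identically. Each determinant is affine in $\gamma$. So the interval contributes $O(n^3)$ partitions, and Step 1 completes the proof. ∎
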